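# Generalized Affine Scaling: Two Counterexamples and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Morshed and Noor-E-Alam added a momentum term of size $\beta$ to the long-step Affine Scaling method with step size $\alpha$. Their main theorem asserts primal and dual convergence for $\alpha+\beta\le 2/3$, with no non-degeneracy assumption. We show that this theorem is false as stated. The dual estimates can miss the analytic center whenever $(\alpha+\beta)^2>\alpha$, and the primal limit can be non-optimal. We then give a short, self-contained proof of all its conclusions under one extra inequality on the momentum coefficient. A cap on that coefficient enforces the inequality on the whole original parameter range. The unmodified algorithm satisfies it on an explicit subrange, which contains the classical case $\beta=0$, $\alpha\le2/3$.

***Key words:*** Linear Programming, Affine Scaling, Momentum, Potential Function, Analytic Center

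## 1 Introduction

The *Affine Scaling* (AFS) method for *Linear Programming* (LP) goes back to Dikin [1], whose analysis assumed primal non-degeneracy (see [2]). Tseng and Luo [3] proved that the iterates converge on degenerate problems too. Tsuchiya [4] introduced a local potential function to show that the limit is optimal. Tsuchiya and Muramatsu [5] obtained primal and dual convergence for every long step $\alpha\le2/3$. Hall and Vanderbei [6] showed that the dual statement fails for larger steps, and Mascarenhas [7] found a non-optimal limit for $\alpha=0.999$.

The simplest proofs of the two-thirds theorem known to us are those of Monteiro, Tsuchiya and Wang [8] and Saigal [9]. Morshed and Noor-E-Alam [10] followed Saigal's route to analyze a *Generalized AFS* (GAFS) algorithm, which has a momentum term of heavy-ball type [11]. Iida and Yamashita [12] later used a safeguarded version of this term in an arc-search method.

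### 1.1 Motivation & Contribution

Our aim was a simpler proof of the main theorem of [10], which is Theorem 11 of the arXiv version. No proof at full strength exists, because the statement is false. We prove the following instead.

- *Counterexamples:* The theorem fails for every admissible pair with $(\alpha+\beta)^2>\alpha$. For $(\alpha,\beta)=(0.01,0.6)$, GAFS converges to a non-optimal point of a non-degenerate LP in three variables.
- *Corrected theorem:* All the conclusions hold for every admissible pair if the momentum coefficient is capped. They hold for unmodified GAFS on an explicit set $Q_0$. They also hold for $(0.5,0.1)$ and $(0.55,0.1)$, two of the three pairs tested in [10].
- *Simpler proof:* The route taken in [9, 10] uses separate bounds on dual estimates and directions, a four-part asymptotic lemma, a case analysis of the potential, and the optimality conditions of the analytic center. We use one polytope, one orthogonality relation and one scalar inequality. The endpoint $\alpha=2/3$ needs no separate treatment.

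Several ingredients are borrowed. The potential is Tsuchiya's [4], and the overall plan is that of [5, 8, 9]. The link between normalized AFS iterates and Newton's method appears in [13]. Lemma 8 is a form of Dikin's bound on weighted least squares solutions [2, 14]. Adding a kinetic term to a potential is standard for the heavy-ball method (see [15]). To our knowledge, the particular term used here, its analysis and the counterexamples are new.

Section 2 states the algorithm and the claim. Sections 3–5 prove the corrected theorem, using two lemmas proved in Appendix A. Section 6 gives the counterexamples, and Section 7 lists what remains open. Appendix B treats the two tested pairs.

## 2 Generalization of AFS

Consider the pair
$$\textbf{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \textbf{(D)}\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
As in [10], we assume that:

- $A$ has full row rank;
- a feasible point $x_0>0$ is given;
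- $c^Tx$ is not constant on the feasible set;
- (P) has an optimal solution.

Write $e$ for the all-ones vector, $\gamma(u)=\max_ju_j$ and $X_k=\operatorname{diag}(x_k)$. The dual estimates are
$$y_k=(AX_k^2A^T)^{-1}AX_k^2c,\qquad s_k=c-A^Ty_k.$$
We study the iteration
$$x_{k+1}=x_k-d_k,\qquad d_k=\alpha\frac{X_k^2s_k}{\gamma(X_ks_k)}+\beta_kd_{k-1},\qquad 0\le\beta_k\le\frac{\beta}{\|X_k^{-1}d_{k-1}\|_\infty},\tag{1}$$
with no momentum term at $k=0$. **GAFS** is the case in which $\beta_k$ equals its upper bound. The parameters range over
$$Q=\Big\{(\alpha,\beta):\ \alpha>0,\ \ 0\le\beta<\tfrac{\sqrt5-1}{2},\ \ \lambda:=\alpha+\beta\le\tfrac23\Big\}.$$
The main theorem of [10] claims that GAFS has the following property for every $(\alpha,\beta)\in Q$.

> **(C)** The sequence $(x_k,y_k,s_k)$ converges to a strictly complementary optimal solution $(x^*,y^*,s^*)$. The point $x^*$ lies in the relative interior of the primal optimal face, and $(y^*,s^*)$ is the analytic center of the dual optimal face.

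The analytic center is the maximizer of $\prod_{j:\,x_j^*=0}s_j$ on that face. Put
$$\kappa=\tfrac12\max\{\alpha,1-\lambda\},\qquad \chi=1-\lambda-\kappa .$$
Since $\alpha\le\lambda\le2/3$, we have $0\le\chi\le\kappa$. Our extra hypothesis is the entrywise inequality
$$\beta_kx_{k-1}\le\chi\,x_k\quad\text{for all large }k.\tag{H}$$

## 3 Convergence of the primal sequence

From now on $(\alpha,\beta)\in Q$. This section and the next do not use (H). Define
$$\mathcal A=\{v:Av=0,\ c^Tv=1\},\qquad v_k=\frac{X_k^2s_k}{\|X_ks_k\|^2},\qquad w_k=X_k^{-1}d_k,\qquad W_k=\gamma(w_k).$$
By Lemma 8, $v_k$ minimizes $\|X_k^{-1}v\|$ over $\mathcal A$ and lies in a fixed polytope $C\subset\mathcal A$.

**Theorem 1.** *The iterates (1) are well defined, feasible and positive, and $\alpha-\beta\le W_k\le\lambda$. They converge to a point $x^*$. Moreover,*
$$g_k:=c^T(x_k-x^*)>0,\qquad z_k:=\frac{x_k-x^*}{g_k}\in C.$$

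*Proof.* We use induction on $k$. The vector $v_k$ has a positive entry, since otherwise (P) would be unbounded along $-v_k$. So the first term of $d_k$ is a positive multiple of $v_k$. By convexity, $d_k$ is a positive multiple of a point of $C$.

After scaling by $X_k^{-1}$, the first term of $d_k$ has largest entry $\alpha$, and the second has entries in $[-\beta,\beta]$. This gives the bounds on $W_k$, and $x_{k+1}\ge(1-\lambda)x_k>0$.

Since (P) is bounded, $\sum c^Td_k<\infty$. Since $C$ is bounded, $\sum\|d_k\|<\infty$, so $x_k$ converges. Finally, $z_k=\sum_{i\ge k}d_i\big/\sum_{i\ge k}c^Td_i$ lies in the closed convex set $C$. ∎

## 4 Convergence Rate

Let $N=\{j:x_j^*=0\}$, $B=\{j:x_j^*>0\}$ and $p=|N|$. Put
$$\omega_k=g_kX_k^{-1}v_k,\qquad\rho_k=\frac{\alpha}{\gamma(\omega_k)}.$$
Then (1) becomes
$$d_k=\rho_kg_kv_k+\beta_kd_{k-1}.\tag{2}$$

**Theorem 2.** *The sequence $\omega_k$ is bounded, $\rho:=\inf_k\rho_k>0$, and $g_{k+1}\le(1-\rho)g_k$. Also $p\ge1$.*

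*Proof.* Since $z_k\in\mathcal A$, the minimality of $v_k$ gives
$$\|\omega_k\|\le\|X_k^{-1}(x_k-x^*)\|\to\sqrt p.$$
Hence $\rho>0$. By (2), $g_k-g_{k+1}=c^Td_k\ge\rho_kg_k$. In particular $\rho_k<1$, so $\omega_k\not\to0$ and $p\ge1$. ∎

## 5 Convergence of the Dual sequence

Define three vectors indexed by $N$, with entrywise division:
$$r_k=e-\frac{v_{k,N}}{z_{k,N}}=e-\omega_{k,N},\qquad t_k=\frac{z_{k+1,N}}{z_{k,N}},\qquad q_k=e-\frac{z_{k-1,N}}{z_{k,N}}.$$
Thus $q_{k+1,j}=1-1/t_{k,j}$. The proof rests on two relations.

First, Lemma 8 gives $g_k^2\,v_k^TX_k^{-2}h=0$ for $h=z_k-v_k$ and for $h=z_k-z_{k-1}$. The indices in $B$ contribute $O(g_k^2)$, because $C$ is bounded and $x_B^*>0$. Therefore
$$e^Tr_k=\|r_k\|^2+O(g_k^2),\qquad e^Tq_k=r_k^Tq_k+O(g_k^2).\tag{3}$$

Second, apply the linear map $d\mapsto(c^Td)z_k-d$ to (2). Since $d_i=g_iz_i-g_{i+1}z_{i+1}$, the result is
$$g_{k+1}(z_{k+1}-z_k)=\rho_kg_k(z_k-v_k)+\beta_kg_{k-1}(z_k-z_{k-1}).$$
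With $\eta_k=g_k/g_{k+1}>1$ and $\nu_k=\beta_k\eta_{k-1}$, this gives
$$t_k-e=\eta_k(\rho_kr_k+\nu_kq_k).\tag{4}$$

**Theorem 3.** *Under (H), the entries of $z_{k,N}$ are bounded away from zero, and $r_k\to0$.*

*Proof.* Let $k$ be large, and put $\tau_k=\min\{1,\min_jt_{k,j}\}$.

*Step 1: bounding the coefficients.* For $j\in N$ we have $t_{k,j}=\eta_kx_{k+1,j}/x_{k,j}$. Theorem 1, the definition of $\rho_k$ and (H) give, respectively,
$$\eta_k\le\frac{t_{k,j}}{1-\lambda},\qquad\rho_k(1-r_{k,j})\le\alpha,\qquad\nu_k\le\chi t_{k-1,j}.$$
Consequently:

- $\eta_k\le\tau_k/(1-\lambda)$, unless $t_k-e>0$;
- $\rho_k\le\alpha$, unless $r_k>0$;
- $\nu_k\le\chi\tau_{k-1}$, unless $q_k>0$.

So any coefficient in (4) that exceeds its bound multiplies a positive vector. Lowering these coefficients to their bounds, starting with $\eta_k$, can only decrease the right side.

Set $D=\chi/\kappa\in[0,1]$ and $m_k=D\tau_{k-1}q_k$. Since $1-\lambda=\kappa(1+D)$ and $\alpha\le2\kappa$, we obtain
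$$t_k-e\ge\frac{\tau_k}{1+D}f_k,\qquad f_k=h_kr_k+\mu_km_k,\tag{5}$$
for some scalars $h_k\in[0,2]$ and $\mu_k\in[0,1]$.

*Step 2: descent.* Define Tsuchiya's potential and a kinetic term by
$$F_k=-\sum_{j\in N}\log z_{k,j},\qquad E_k=|e^Tm_k|+\tfrac12\|m_k\|^2.$$
By (3),
$$\begin{aligned}e^Tf_k-\tfrac12\|f_k\|^2&=h_k\big(1-\tfrac{h_k}2\big)\|r_k\|^2+\mu_k(1-h_k)e^Tm_k-\tfrac12\mu_k^2\|m_k\|^2+O(g_k^2)\\&\ge-E_k-O(g_k^2).\end{aligned}$$
By (5), Lemma 9 applies with $t=t_{k,j}$, $\tau=\tau_k$, $\xi=\tau_kf_{k,j}/(1+D)$, $H=D$ and $L=1+D$. Choose the sign for which $\pm e^Tm_{k+1}\le0$, and sum over $j\in N$. This gives
$$F_k-F_{k+1}-E_{k+1}=\sigma_k+\frac{\tau_k(1\pm D\tau_k)}{1+D}\Big(e^Tf_k-\tfrac12\|f_k\|^2\Big),$$
where $\sigma_k\ge0$ is the total slack in the lemma. The fraction lies in $[0,1]$, so
$$F_{k+1}+E_{k+1}\le F_k+E_k-\sigma_k+O(g_k^2).\tag{6}$$

*Step 3: the limit.* The errors in (6) are summable by Theorem 2, and $F_k$ is bounded below because $z_k\in C$. Hence $F_k$ is bounded above and $\sigma_k\to0$. Since $z_k$ is bounded, the entries of $z_{k,N}$ stay away from zero.

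The arguments of Lemma 9 therefore remain in a compact subset of its domain. The slack is continuous and vanishes only when $t=1$. Thus $t_k\to e$ and $q_k\to0$. In (4) we have $\eta_k>1$, $\rho_k\ge\rho$, and $\nu_k$ bounded, so $r_k\to0$. ∎

**Remark.** For $\beta=0$ one may take $D=0$, because $\alpha\le2(1-\alpha)$. Then $E_k$ disappears, and the only estimate needed is $\log t\ge\xi-\xi^2/(2\tau)$. The bound $\alpha\le2/3$ is exactly what guarantees $h_k\le2$.

**Theorem 4.** *If $(\alpha,\beta)\in Q$ and the iterates (1) satisfy (H), then (C) holds.*

*Proof.* Since $\|\omega_k\|=g_k/\|X_ks_k\|$, we have
$$s_{k,j}=\frac{g_k}{x_{k,j}}\cdot\frac{\omega_{k,j}}{\|\omega_k\|^2}.$$
Here $\omega_{k,B}=O(g_k)$, and $\omega_{k,N}\to e$ by Theorem 3. Hence $s_{k,B}\to0$, and $z_{k,j}s_{k,j}\to1/p$ for $j\in N$. So $(z_k,s_k)$ is bounded, and each cluster point $(\bar z,\bar s)$ satisfies
$$\bar z\in\mathcal A,\qquad\bar s\in c+\operatorname{range}A^T,\qquad\bar s_B=0,\qquad\bar s_j=\frac1{p\bar z_j}>0\quad(j\in N).$$
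Thus $x^*$ and $\bar s$ are feasible and strictly complementary, hence optimal. The primal optimal face consists of the feasible points with $x_N=0$. Since $x_B^*>0$, the point $x^*$ lies in its relative interior.

Now let $s$ be any dual optimal slack. Then $s_B=0$, so
$$\frac1p\sum_{j\in N}\frac{s_j}{\bar s_j}=s^T\bar z=c^T\bar z=1.$$
By the arithmetic–geometric mean inequality, $\prod_Ns_j\le\prod_N\bar s_j$, with equality only for $s=\bar s$. So $\bar s$ is the unique analytic center. It follows that $s_k$ converges to it, and $y_k=(AA^T)^{-1}A(c-s_k)$ converges as well. ∎

**Corollary 5.** *Property (C) holds in each of the following cases.*

1. *The pair $(\alpha,\beta)\in Q$ is arbitrary, and the momentum coefficient is capped:*
$$\beta_k=\min\left\{\frac{\beta}{\|X_k^{-1}d_{k-1}\|_\infty},\ \frac{\chi}{\|X_k^{-1}x_{k-1}\|_\infty}\right\}.$$
2. *The algorithm is unmodified GAFS, and $(\alpha,\beta)$ belongs to*
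$$Q_0=\{(\alpha,\beta)\in Q:\ \beta\le\chi\,(\alpha-\beta)\}.$$

*Proof.* In the first case (H) is immediate. In the second, $W_k\ge\alpha-\beta>0$. We have $\|X_{k+1}^{-1}d_k\|_\infty\ge W_k/(1-W_k)$ and $x_{k+1}\ge(1-W_k)x_k$. Therefore
$$\beta_{k+1}x_k\le\frac{\beta}{W_k}\,x_{k+1},\tag{7}$$
which implies (H). ∎

The set $Q_0$ contains every pair $(\alpha,0)$ with $0<\alpha\le2/3$. It also contains, for example, $(0.4,0.08)$, $(0.5,0.07)$ and $(0.6,0.03)$.

## 6 Counterexamples

Both problems below satisfy the assumptions of Section 2.

### 6.1 Failure of the dual sequence

**Theorem 6.** *Let $(\alpha,\beta)\in Q$ satisfy $(\alpha+\beta)^2>\alpha$, for instance $\alpha=\beta=1/3$. Apply GAFS to*
$$\min\{x_3:\ x_3-x_1-x_2=0,\ x\ge0\}$$
*from any feasible $x_0>0$ with $x_{0,1}\ne x_{0,2}$. Then $y_k$ does not converge to the analytic center.*

*Proof.* The dual slack is $(y,y,1-y)$. The dual optimal face is $0\le y\le1$, and its center is $2/3$. With $\xi_k=(x_{k,1}-x_{k,2})/x_{k,3}$,
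$$y_k=\frac{x_{k,3}^2}{\|x_k\|^2}=\frac2{3+\xi_k^2}.$$
Suppose, for a contradiction, that $\xi_k\to0$.

If $Ad=0$, the third entry of $X_k^{-1}d$ is a convex combination of the first two. It therefore affects neither normalization in (1). With $M_k=\max\{x_{k,1},x_{k,2}\}$, induction gives, for $j=1,2$ and $k\ge1$,
$$w_{k,j}=\alpha\frac{x_{k,j}}{M_k}+\beta_k\frac{w_{k-1,j}}{1-w_{k-1,j}}>0,\qquad\beta_k=\beta\,\frac{1-W_{k-1}}{W_{k-1}},\qquad\alpha\le W_k\le\lambda.$$
Since $x_{k,1}/x_{k,2}\to1$, we have $w_{k,1}-w_{k,2}\to0$. The two terms of $w_{k,j}$ then tend to $\alpha$ and $\beta$. Hence
$$\frac{x_{k+1,3}}{x_{k,3}}\to1-\lambda,\qquad\beta_k\to\frac{\beta(1-\lambda)}{\lambda}.$$

The difference $\Delta_k=x_{k,1}-x_{k,2}$ satisfies the exact recurrence
$$\Delta_{k+1}=\Big(1+\beta_k-\alpha\frac{x_{k,3}}{M_k}\Big)\Delta_k-\beta_k\Delta_{k-1}.$$
Dividing by $x_{k+1,3}$ gives $\xi_{k+1}=a_k\xi_k-\mu_k\xi_{k-1}$, where $\mu_k>0$ and
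$$\mu_k\to\mu=\frac{\beta}{\lambda(1-\lambda)},\qquad a_k\to a=1+\mu-\frac{\alpha}{1-\lambda}.$$
The hypothesis $\lambda^2>\alpha$ says exactly that $\mu>1$. Also $|a|<1+\mu$. So both roots of $\zeta^2-a\zeta+\mu$ have modulus greater than one.

The limiting recurrence therefore expands some norm on $\mathbb R^2$ by a factor greater than one. In that norm, $(\xi_{k+1},\xi_k)$ is eventually nondecreasing. It is never zero, because $\xi_0\ne0$ and each step of the recurrence is invertible. This contradicts $\xi_k\to0$. ∎

### 6.2 Failure of the primal sequence

**Theorem 7.** *Let $(\alpha,\beta)=(0.01,0.6)\in Q$. Apply GAFS to*
$$\min\{10x_2+x_3:\ x_1-x_2+x_3=1,\ x\ge0\}$$
*from $x_0=(20,29,10)$. The optimal value is $0$, but $\lim c^Tx_k\ge1$.*

*Proof.* The optimum is $(1,0,0)$. We have
$$y_k=\frac{x_{k,3}^2-10x_{k,2}^2}{\|x_k\|^2}<1,\qquad s_k=(-y_k,\ 10+y_k,\ 1-y_k).$$
Let $\psi(w)=w/(1-w)$, so that $X_{k+1}^{-1}d_k=\psi(w_k)$ entrywise. Put $u_k=\psi(w_{k-1})/\|\psi(w_{k-1})\|_\infty$. We claim that for all $k\ge1$,
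$$u_{k,1}=1,\qquad u_{k,2},\,u_{k,3}\le0.9,\qquad x_{k,1}\le x_{k,2}.\tag{8}$$
Since $X_0s_0=(166200,147900,96510)/1341$, we have $0<w_{0,j}\le0.9\,w_{0,1}$ for $j=2,3$. This gives (8) for $k=1$.

Assume (8) at step $k$. If $s_{k,1}<0$, then $0<y_k<1$, and so $-x_{k,1}s_{k,1}<x_{k,2}s_{k,2}$. In every case, the first entry of $X_ks_k/\gamma(X_ks_k)$ is at least $-1$. Thus $w_{k,1}\ge0.59$, while $w_{k,2},w_{k,3}\le0.55$. It follows that
$$\psi(w_{k,1})>1.43,\qquad-1<\psi(w_{k,j})<1.23<0.9\cdot1.43\quad(j=2,3).$$
This proves (8) at step $k+1$.

Hence $x_{k+1,1}\le0.41\,x_{k,1}$ for all $k\ge1$, and $x_{k,1}\to0$. The result follows from $c^Tx_k=1-x_{k,1}+11x_{k,2}$. ∎

**Remark.** The same proof works with $\|X_ks_k\|$ in place of $\gamma(X_ks_k)$, as in Algorithm 1 of [10]. Theorem 6 also refutes Theorem 12 of [10], since the accelerated algorithm treated there has the same dual estimates.

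**Remark.** The proof of Theorem 11 in [10] scales the momentum terms by the gap $g_k$ and treats their contribution as summable. However, their coefficient, called $\phi$ there, contains the factor $1/g_k$ and is unbounded.

## 7 Conclusion

The condition $\alpha+\beta\le2/3$ does not ensure that GAFS solves an LP. Together with (H), it does. The proof adds a single kinetic term to Tsuchiya's potential, and it contains the classical two-thirds theorem as a special case.

**Future research:** For unmodified GAFS, the condition $(\alpha+\beta)^2\le\alpha$ is necessary for (C) to hold on all problems, and membership in $Q_0$ is sufficient. Apart from the two pairs in Appendix B, we have not settled the parameters in between. They include $(0.4,0.2)$, the third pair tested in [10].

## Appendix A

This appendix proves the two lemmas used above.

**Lemma 8.** *For $x>0$ let $X=\operatorname{diag}(x)$, $s=c-A^T(AX^2A^T)^{-1}AX^2c$ and $v=X^2s/\|Xs\|^2$.*

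1. *We have $v\in\mathcal A$, and $v^TX^{-2}h=0$ whenever $Ah=0$ and $c^Th=0$. Hence $v$ is the unique minimizer of $\|X^{-1}u\|$ over $u\in\mathcal A$.*
2. *There is a polytope $C\subset\mathcal A$, independent of $x$, that contains $v$.*

*Proof.* The objective is not constant, so $s\ne0$. From $AX^2s=0$ we get $c^TX^2s=\|Xs\|^2$, so $v\in\mathcal A$. If $Ah=0$, then $v^TX^{-2}h=c^Th/\|Xs\|^2$. Minimality follows from Pythagoras' theorem.

Let $O$ be a closed orthant containing $v$. The polyhedron $\mathcal A\cap O$ contains no line. So $v=u+h$, where $u$ is a convex combination of its vertices and $h\in O$. Then $|u_j|\le|v_j|$ for all $j$, and uniqueness forces $u=v$. Take $C$ to be the convex hull of the vertices of the finitely many polyhedra $\mathcal A\cap O$. ∎

**Lemma 9.** *Let $0<\tau\le1$, $D,H\in[0,1]$, $L\ge1$, $t\ge\tau$ and $\xi\le t-1$. Put $q=1-1/t$. Then*
$$\log t+H\tau\Big(\pm q-\frac{D\tau}2q^2\Big)\ \ge\ (1\pm H\tau)\Big(\xi-\frac L{2\tau}\xi^2\Big),$$
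*where for the plus sign we also assume $(L-1)(1+H)\ge H(1+D)$. The inequality is strict if $t\ne1$.*

*Proof.* Call the left side $\ell(t)$. For either sign,
$$t\,\ell'(t)\ge1-\frac{H\tau}t(1+D\tau q).$$
This is positive for $\tau<t\le1$, because $q\le0$. For $t>1$ it is at least $1-(1-q)(1+q)>0$. So $\ell$ is strictly increasing on $[\tau,\infty)$. The right side of the lemma is nondecreasing in $\xi$ for $\xi\le0$. We may therefore replace $t$ by $t'=\max\{\tau,1+\xi\}$ and $\xi$ by $t'-1$. It remains to treat $\xi=t-1\ne0$.

Apply the identity $t-1-\log t=\int_1^t(u-1)u^{-1}\,du$ to $t$ and to $1/t$. It gives
$$\log t>\xi-\frac{\xi^2}{2\tau},\qquad\log t>q+\frac\tau2q^2.$$
These two bounds settle the minus sign, for which
$$\ell(t)=(1-H\tau)\log t+H\tau\Big(\log t-q-\frac{D\tau}2q^2\Big).$$
For the plus sign, use $q=\xi-\xi^2/t\ge\xi-\xi^2/\tau$ and $\tau|q|\le|\xi|$ to get
$$\ell(t)>(1+H\tau)\xi-\tfrac12\big(\tau^{-1}+2H+HD\big)\xi^2.$$
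Finally,
$$\frac{(1+H\tau)L}\tau\ge\tau^{-1}+H+(L-1)(1+H)\ge\tau^{-1}+2H+HD.\qquad∎$$

## Appendix B

The two pairs below lie outside $Q_0$. We reach them by giving different weights to the two signs in $E_k$. Nothing above depends on this appendix.

**Theorem 10.** *Unmodified GAFS satisfies (C) for $\beta=0.1$ and $\alpha\in\{0.5,\,0.55\}$.*

*Proof.* It suffices to prove (6) with a new term $E_k\ge0$. Step 3 of Theorem 3 and the proof of Theorem 4 then apply unchanged, with (7) bounding $\nu_k$.

Since $w_{k,B}\to0$, the maximum $W_k\ge\alpha-\beta$ is attained in $N$ for large $k$. Put
$$u_k=\frac{1-W_k}{\tau_k}=\max\{1-W_k,\ 1/\eta_k\},\qquad\chi_k=\min\Big\{\frac{\nu_{k+1}}{\tau_k},\frac\beta{W_k}\Big\},\qquad\rho_k'=\min\{\rho_k,\alpha\}.$$
Redefine $m_k=\chi_{k-1}\tau_{k-1}q_k$ and $f_k=\rho_k'r_k+m_k$. The argument of Step 1, with (7) in place of (H), gives $t_k-e\ge f_k/u_k$.

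Let $(K_+,K_-)=(3/2,\,4)$ for $\alpha=0.5$, and $(K_+,K_-)=(4/3,\,9/2)$ for $\alpha=0.55$. Define
$$G_\pm(m)=\pm e^Tm-\|m\|^2/\alpha,\qquad E_k=\max\{-K_+G_+(m_k),\,-K_-G_-(m_k)\}\ge0.$$
With $\pi=\rho_k'/\alpha$, relation (3) yields
$$G_+(f_k)\ge(1-\pi)G_+(m_k)+\pi G_-(m_k)-O(g_k^2)\ge-\Lambda E_k-O(g_k^2),\tag{9}$$
where $\Lambda=(1-\pi)/K_++\pi/K_-$.

We may assume that $\alpha\pi\ge0.9-u_k$. Indeed, (2) and (1) give
$$1-1/\eta_k=\rho_k+(\nu_k-\beta_k),\qquad\nu_kq_{k,j}\ge(\nu_k-\beta_k)-\beta.$$
If $\nu_k-\beta_k\le\beta$, then $1-u_k\le\rho_k'+\beta$, as required. Otherwise $m_k\ge0$, so $G_+(m_k)\ge G_-(m_k)$ and (9) also holds with $\pi=1$. This value suffices because $1-u_k\le\lambda$.

Apply Lemma 9 with
$$\xi=f_{k,j}/u_k,\qquad H=K_\pm\chi_k,\qquad D=2\chi_k/\alpha,\qquad L=2(1-W_k)/\alpha.$$
The bounds on $W_k$ give $H,D\le1$ and $L\ge1$. The condition for the plus sign is $L-1\ge H(1+D)/(1+H)$.

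- For $\alpha=0.5$, its left side is at least $3/5$ and its right side is at most $6/11$.
- For $\alpha=0.55$, it follows from $(29-40W)(15W+2)\ge22+8/W$ on $[0.45,0.65]$. This holds at both endpoints, and the difference of the two sides is concave.

Choose the sign that attains $E_{k+1}$ and sum over $j\in N$. We obtain
$$F_k-F_{k+1}-E_{k+1}=\sigma_k+\Theta\,G_+(f_k),\qquad0\le\Theta=\frac{1\pm H\tau_k}{u_k}\le\frac{u_k+K_+\beta(1-W_k)/W_k}{u_k^2}.$$
The factor $\Theta$ is bounded, since $u_k\ge1-\lambda$. By (9), inequality (6) follows once $\Theta\Lambda\le1$. Write $u=u_k$, and use $\pi\ge(0.9-u)/\alpha$ and $W_k\ge\alpha-\beta$. Then
$$\begin{aligned}\alpha=0.5:&\quad u^2\Theta\Lambda\le\Big(u+\frac9{40}\Big)\frac{10u-1}{12}=u^2-\frac{80u^2-50u+9}{480},\\[2pt]\alpha=0.55:&\quad u^2\Theta\Lambda\le\Big(u+\frac16\Big)\frac{96u-11}{100}=u^2-\frac{24u^2-30u+11}{600}.\end{aligned}$$
Both subtracted quadratics have negative discriminant, so $\Theta\Lambda<1$. ∎
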